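# Stable Embeddings of Arbitrary Sets from a Fixed Matrix, With or Without Random Signs

Claude

*Autonomous unpublished manuscript*

***Abstract*—Randomizing the columns of a fixed matrix is a standard way to carry guarantees for sparse signals over to other signal models. For every matrix, we determine up to absolute constants the worst distortion that results on sets of Gaussian width $w$, once $w$ exceeds a logarithmic threshold. For random signs, the answer is a single restricted isometry constant, of order about $w^2$. Thus the ordinary Restricted Isometry Property (RIP) suffices to embed arbitrary sets. For a random permutation, the answer is an explicit quantity that is never larger, and no signs are needed if the signal mean is measured separately. Moreover, a permuted matrix with unit columns embeds all sets as well as a Gaussian matrix does if and only if it embeds sparse vectors as well as a Gaussian matrix does. This equivalence loses no logarithmic factor. It yields manifold embeddings whose number of measurements is independent of the ambient dimension, which no fixed matrix with random signs can achieve.**

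***Index Terms*—Restricted Isometry Property, Gaussian Width, Random Permutations, Manifold Embedding**

## I. Introduction

A Gaussian matrix preserves the geometry of any signal family once its number of rows exceeds a multiple of the squared Gaussian width of the family's normalized differences [1]. Practical measurement systems are rarely Gaussian. Usually all that is known about them is the Restricted Isometry Property (RIP), which concerns sparse vectors only. It is therefore important to know how much the action of a matrix on sparse vectors says about other signals.

Krahmer and Ward [2] showed that an RIP matrix with random column signs embeds finite sets. Yap, Wakin, and Rozell [3] extended this to manifolds and closed with three questions:

1. Can the analysis be freed from special assumptions on the operator?
2. Can the logarithm of the ambient dimension $N$ be removed?
3. Are the random signs necessary?

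We study the general problem behind these questions. Given an arbitrary matrix, how well does it embed the worst set of a given width after its columns are randomized? We answer this up to absolute constants, above a logarithmic width threshold, both for signs and for permutations. The signs turn out to be neither necessary nor optimal. With signs, a factor $\log(N/K)$ in the number of measurements is unavoidable for $K$-dimensional manifolds. With a permutation, it disappears.

Section II gives background, and Section III states the results and their consequences. The proofs are in Section IV, with two arguments deferred to the Appendix.

## II. Background

### A. RIP and Stable Embeddings

Throughout, $N\ge2$, and $\lesssim$ hides an absolute constant. Let $\Sigma_k$ be the set of $k$-sparse vectors of norm at most one. We write $D$ for a diagonal matrix of independent random signs and $P$ for an independent uniform permutation matrix. The all-ones vector is $\mathbf 1$.

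**Definition II.1.** *The* distortion *of $\Phi\in\mathbb R^{M\times N}$ on $T\subset\mathbb R^N$ is*
$$\mathcal D(\Phi,T)=\sup_{x\in T}\big|\|\Phi x\|_2^2-\|x\|_2^2\big|.$$
*The* restricted isometry constants *of $\Phi$ are $\delta_k=\mathcal D(\Phi,\Sigma_k)$.*

Let $U(\mathcal M)$ be the set of normalized differences of points of $\mathcal M$. If $\mathcal D(\Phi,U(\mathcal M))\le\epsilon$, then $\Phi$ preserves all distances in $\mathcal M$ within factors $1\pm\epsilon$. We then call it a *stable embedding with conditioning $\epsilon$*.

Put $H(k)=k\log(eN/k)$. This function is increasing and subadditive on $[0,N]$.

**Definition II.2.** *For $w\ge1$, let $a_k=\min\{1,w/\sqrt{H(k)}\}$. Let $\|A\|_{k,l}=\sup_{u\in\Sigma_k,v\in\Sigma_l}|\langle u,Av\rangle|$, and define*
$$\Theta_w(A)=\max_{1\le k,l\le N}a_ka_l\|A\|_{k,l}.$$

Write $z_1^*\ge z_2^*\ge\cdots$ for the sorted magnitudes of $z$, and set
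$$\|z\|_{[k]}=\Big(\sum_{j\le k}z_j^{*2}\Big)^{1/2},\qquad \|z\|_{(w)}=\max_k a_k\|z\|_{[k]},\qquad \mathcal A_w=\bigcup_k a_k\Sigma_k .$$
Then $\|z\|_{(w)}=\sup_{u\in\mathcal A_w}\langle u,z\rangle$ and $\Theta_w(A)=\sup_{v\in\mathcal A_w}\|Av\|_{(w)}$. Shorter vectors and smaller matrices are padded with zeros.

**Definition II.3.** *The matrix $\Phi$ has a* Gaussian profile with $m$ rows *if*
$$\delta_k\le h_k+h_k^2\quad\text{for all }k\le N,\qquad\text{where }h_k=\sqrt{H(k)/m}.$$

For every $N$, a matrix of independent $\pm M^{-1/2}$ entries has such a profile with $m\gtrsim M$, with probability at least $1/2$. This follows from the usual union bound over supports [4], [5].

### B. Set and Manifold Characteristics

The Gaussian width of $T$ is $w(T)=\mathbb E\sup_{x\in T}|\langle g,x\rangle|$, where $g$ is standard Gaussian. Linear contractions do not increase it. Let $\mathcal T_w$ be the family of subsets of the unit ball with width at most $w$. Let $\mathcal T_w^0$ consist of those $T\in\mathcal T_w$ on which $|\langle x,\mathbf 1\rangle|\le w$.

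If $z\in\mathbb R^N$ has standard Gaussian coordinates, not necessarily independent, then
$$\mathbb E\max_k\|z\|_{[k]}/\sqrt{H(k)}\le3. \tag{1}$$
Indeed, $\Psi=N^{-1}\sum_je^{z_j^2/4}\ge1$ has mean $\sqrt2$, and Jensen's inequality gives $\|z\|_{[k]}^2\le4k\log(N\Psi/k)\le4H(k)\Psi$.

For a compact $K$-dimensional submanifold without boundary, with $K\ge2$, volume $V$, and reach $\tau$, it is known [6, Thm. 4.5] that
$$w(U(\mathcal M))^2\lesssim K+\log\Big(1+\frac{V}{\omega_K\tau^K}\Big), \tag{2}$$
where $\omega_K$ is the volume of the unit $K$-ball. The case $K=1$ follows by taking a product with a circle of radius $\tau$.

### C. Related Work

The closest results are those of Oymak, Recht, and Soltanolkotabi [7] and Mendelson [8]. They embed arbitrary sets using random signs, but they assume prescribed bounds on $\delta_k$ across all scales of sparsity. They also lose a logarithm: applied to a Gaussian matrix, they need $M\gtrsim\epsilon^{-2}w^2\log N$. The same loss occurs in passing from concentration to the RIP [4] and back [2]. Matrices with independent random columns are treated in [9] with a logarithmic loss, and in [10] without one when the columns are subgaussian and normalized. Our matrix is deterministic.

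Permutations have long been used in practical sensing systems [11]. Chiclana [12] recently obtained optimal row counts from randomly permuted orthogonal products, in an admissible parameter range. We know of no earlier estimate of the distortion that is sharp for every matrix.

Several of our tools have precedents. Decoupling and chaining are used as in [7], [8]. Random sparsification is Maurey's empirical method, and the replacement step in Section IV-B is in the style of [13]. The weights $a_k$ are related to the sorted $\ell_1$ norms of [14]. The Appendix splits a law of small relative entropy into drift and noise, an idea from nonlinear large deviations [15].

## III. Main Results

Fix any $\Phi\in\mathbb R^{M\times N}$, and let $A=\Phi^T\Phi-I$.

**Theorem III.1** (Random signs)**.** *Let $S\ge1$ be an integer and $T\in\mathcal T_{\sqrt S}$. With probability at least $1-e^{-S}$,*
$$\mathcal D(\Phi D,T)\lesssim\delta_{2S}\sqrt{1+\frac{\log N}{S}}.$$
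*Both factors are necessary:*

*(a) For every $\Phi$, some $T\in\mathcal T_{\sqrt S}$ has $\mathcal D(\Phi D,T)\ge\delta_{2S}/2$ for all $D$.*

*(b) If $n$ is an integer with $S\le n\le S/\delta$, and $N=n+n2^n$, there are $\Phi$ and $T\in\mathcal T_{\sqrt S}$ with $\delta_{2S}\le\delta$ and $\mathcal D(\Phi D,T)\ge\frac{\delta}{16}\sqrt{n/S}$ for all $D$.*

Hence one RIP, of order $C(w^2+\log N)$ and conditioning $\epsilon/C$, gives distortion $\epsilon$ on any set of width $w$.

**Theorem III.2** (Random permutations)**.** *Let $w\ge\log(eN)$ and $T\in\mathcal T_w^0$. With probability at least $1-e^{-w^2}$,*
$$\mathcal D(\Phi P,T)\lesssim\Theta_w(A).$$
*The same bound holds for $\Phi PD$ and any $T\in\mathcal T_w$. Conversely, some $T\in\mathcal T_w^0$ has distortion at least $\Theta_w(A)/18$ under every signed permutation of the columns.*

If $w^2\le S$, cutting supports into blocks of size $S$ gives $\Theta_w(A)\le2\delta_{2S}$. So, up to constants, a permutation is never worse than signs in this range. The next theorem shows how much better it can be, and it has no threshold on $w$.

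**Theorem III.3** (Lossless equivalence)**.** *Suppose $\Phi$ has unit columns and a Gaussian profile with $m\ge1$ rows. For every $w\ge1$ and $T\in\mathcal T_w^0$, with probability at least $1-e^{-w^2}$,*
$$\mathcal D(\Phi P,T)\lesssim\frac{w}{\sqrt m}+\frac{w^2}{m}. \tag{3}$$
*The same bound holds for $\Phi PD$ and any $T\in\mathcal T_w$. Conversely, if (3) holds with positive probability for all such $w$ and $T$, then $\Phi$ has a Gaussian profile with $\gtrsim m$ rows.*

In particular, $\Phi PD$ embeds any $e^{c\epsilon^2m}$ points with conditioning $\epsilon$, which closes the logarithmic gap between [2] and [4]. This gain does require more than one sparsity level. For example, $A=(\delta/k)\mathbf 1\mathbf 1^T$ has $\delta_k=\delta$, but $\Theta_w(A)\ge\delta w^2/k$ for $w^2\le N$.

The condition on $\langle x,\mathbf 1\rangle$ costs one measurement. Let $\bar x$ be the mean of the entries of $x$, let $x^0=x-\bar x\mathbf 1$, and define the fixed matrix $\widetilde\Phi x=(\Phi x^0,\sqrt N\bar x)$. Then $\mathcal D(\widetilde\Phi P,T)=\mathcal D(\Phi P,T^0)$, and $T\in\mathcal T_w$ implies $T^0\in\mathcal T_w^0$. Combining this with (2) gives the following.

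**Corollary III.1** (Manifolds without signs)**.** *Let $\mathcal M$ be as in (2), and let $0<\epsilon,\rho<1$. Suppose $\Phi$ has unit columns and a Gaussian profile with*
$$m\ge\frac{C}{\epsilon^2}\Big(K+\log\Big(1+\frac V{\omega_K\tau^K}\Big)+\log\frac1\rho\Big)$$
*rows. With probability at least $1-\rho$, $\widetilde\Phi P$ is a stable embedding of $\mathcal M$ with conditioning $\epsilon$.*

Such matrices exist with $M\lesssim m$ for every $N$. In contrast, the unit $K$-spheres of coordinate subspaces are invariant under $D$. If $\Phi D$ embeds each of them with small constant conditioning and positive probability, then $\Phi$ has the RIP of order $K+1$. This forces $M\gtrsim K\log(N/K)$ [16, Cor. 10.8].

**Corollary III.2** (Scrambled Fourier and Hadamard matrices)**.** *Let $2\le M\le N$, and let the rows of $\sqrt M\,\Phi$ be independent uniform characters of an abelian group of order $N$. Identify $\mathbb C^M$ with $\mathbb R^{2M}$. If $w\ge1$, $T\in\mathcal T_w$, $0<\epsilon<1$, and*
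$$M/\log^3M\ge C\epsilon^{-2}w^2,$$
*then $\mathcal D(\widetilde\Phi P,T)\le\epsilon$ with probability at least $1-e^{-w^2}-CN^{-1/2}$.*

This follows from Theorem III.3 and the profile established in Appendix B. The corresponding bound for random signs in [6] is of order $\epsilon^{-2}w^2\log^2(w/\epsilon)\log N$.

## IV. Proof of Main Results

We first reduce all the upper bounds to two estimates for a single vector. We then verify those estimates in each setting.

### A. Reduction to a Single Vector

A *cross block* of $A$ is a submatrix $B=A_{J,J^c}$ with $|J|\in\{\lfloor N/2\rfloor,\lceil N/2\rceil\}$. Its transpose is also a cross block, and both of its dimensions are at least $N/3$.

**Lemma IV.1.** *Let $w\ge1$, let $O$ denote one of the ensembles $D$ and $PD$, and let $\|\cdot\|_*$ be a permutation-invariant norm. Suppose that for all $p\ge w^2$, all cross blocks $B$ (with $n$ columns, say), all unit $y\in\mathbb R^n$, and all $z\in\mathbb R^n$,*
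$$\|\langle Oy,z\rangle\|_{L_p}\lesssim\frac{\sqrt p}{w}\|z\|_*, \tag{4}$$
$$\big\|\,\|BOy\|_*\big\|_{L_p}\lesssim\frac{\sqrt p}{w}\Delta. \tag{5}$$
*Then for $T\in\mathcal T_w$, we have $\mathcal D(\Phi O,T)\lesssim\delta_1+\Delta$ with probability at least $1-e^{-w^2}$. If $O=PD$, the same holds for $\Phi P$ and $T\in\mathcal T_w^0$.*

*Proof:* By Markov's inequality it suffices to bound the $L_{w^2}$ norm. By monotone convergence we may work with finite sets.

*Chaining.* For independent $O_1,O_2$ and $T_1,T_2\in\mathcal T_w$, we claim that
$$\Big\|\sup_{x\in T_1,y\in T_2}|\langle O_1x,BO_2y\rangle|\Big\|_{L_{w^2}}\lesssim\Delta. \tag{6}$$
The majorizing measure theorem [17] gives subsets $T_{1,s}\subset T_1$ of size at most $2^{2^s}$ with $\sum_s2^{s/2}\operatorname{dist}(x,T_{1,s})\lesssim w$ on $T_1$. Start the chain at the least $s_0$ with $2^{s_0}\ge w^2$, and normalize its initial point and its links. Every $x\in T_1$ then has the form
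$$x=\sum_{s\ge s_0}c_sf_s,\qquad \sum_s2^{s/2}|c_s|\lesssim w,$$
where $f_s$ belongs to a fixed set $F_s$ of at most $2^{2^{s+1}}$ unit vectors. Construct $F'_t$ likewise from $T_2$.

It now suffices to bound $w^22^{-(s+t)/2}|\langle O_1f,BO_2f'\rangle|$ uniformly over $f\in F_s$ and $f'\in F'_t$. By symmetry, take $t\le s$. With $z=BO_2f'$, this quantity is $\Delta$ times the product of
$$w2^{-s/2}|\langle O_1f,z\rangle|/\|z\|_*\qquad\text{and}\qquad w2^{-t/2}\|z\|_*/\Delta.$$
By (4), applied conditionally on $O_2$, the first factor has $L_p$ norm $\lesssim\sqrt{p/2^s}$. By (5), the second has $L_p$ norm $\lesssim\sqrt{p/2^t}$. There are at most $e^{C2^s}$ factors at level $s$. Apply Markov's inequality to them with $p=\lambda2^s$. For $\lambda\ge C'$, all factors at all levels are $\lesssim\sqrt\lambda$ outside an event of probability $e^{-\lambda w^2/2}$. Integrating this tail gives (6).

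*Decoupling.* The diagonal of $A$ contributes at most $\delta_1$ to the distortion. Let $I$ be a uniform subset of size $\lfloor N/2\rfloor$. For $i\ne j$, the probability that $i\in I$ and $j\notin I$ is a constant that is at least $1/4$. Therefore
$$\mathcal D(\Phi O,T)\le\delta_1+4\,\mathbb E_I\sup_{x\in T}|\langle Ox_I,AOx_{I^c}\rangle|. \tag{7}$$
Condition on $I$ and on its image $J$ under the underlying permutation. The two restrictions of $O$ are then independent members of the same ensemble. Jensen's inequality and (6) prove the first assertion.

*Removing the signs.* Inequality (7) also holds for $P$. Let $\iota$ be a uniform involution of $\{1,\dots,n\}$ with $\lfloor n/2\rfloor$ transposed pairs. Then $\mathbb E(x-\iota x)=\beta x^0$ for a constant $\beta\ge1$. Let $x^\iota$ be the restriction of $x-\iota x$ to the smaller index of each pair.

Composing $P$ with independent random swaps of the pairs does not change its law. Hence $P(x-\iota x)$ has the law of $PDx^\iota-P\iota Dx^\iota$, jointly in $x$. Both $PD$ and $P\iota D$ are uniform signed permutations. For any seminorm $F$, possibly random but independent of $P$ and $D$, Jensen's inequality gives
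$$\Big\|\sup_{x\in T'}F(Px^0)\Big\|_{L_p}\le2\max_\iota\Big\|\sup_{x\in T'}F(PDx^\iota)\Big\|_{L_p}. \tag{8}$$

Now let $T'\in\mathcal T_w$ and $b=\sup_{T'}|\langle x,\mathbf 1\rangle|$. The map $x\mapsto x^\iota$ has norm at most $\sqrt2$. The vector $\bar x\mathbf 1$ lies in $1+b/w$ times the ball of radius $\min\{1,w/\sqrt n\}$, which is an invariant member of $\mathcal T_w$. Thus
$$\Big\|\sup_{x\in T'}F(Px)\Big\|_{L_p}\lesssim\Big(1+\frac bw\Big)\sup_{T''\in\mathcal T_w}\Big\|\sup_{x\in T''}F(PDx)\Big\|_{L_p}.$$
Apply this to each side of the bilinear form in (7), and then use (6). Given $I$ and $J$, the resulting bound is $C(1+b_I/w)(1+b_{I^c}/w)\Delta$, where $b_I=\sup_T|\langle x,\mathbf 1_I\rangle|$.

Finally, $\mathbf 1_I$ is a random permutation of a fixed binary vector $v$, and $v^\iota$ has entries in $\{0,\pm1\}$. Apply (8) with $T'=\{v\}$ and $F(z)=\sup_T|\langle x,z\rangle|$. The contraction principle and Gaussian concentration give
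$$\|b_I\|_{L_{2w^2}}\lesssim F(\mathbf 1)+\|F(g)\|_{L_{2w^2}}\lesssim w.$$
The same holds for $b_{I^c}$, and Cauchy–Schwarz finishes the proof. ∎

### B. Random Signs

We prove Theorem III.1. In Lemma IV.1, take $w=\sqrt S$, $\|\cdot\|_*=\|\cdot\|_{[S]}$, and $\Delta=\delta_{2S}\sqrt{r/S}$, where $r=S+\log N$.

For (4), use Cauchy–Schwarz on the $S$ largest entries of $z$. Use Khintchine's inequality on the others, which are at most $\|z\|_{[S]}/\sqrt S$ in magnitude.

For (5), we use the following theorem [18]. The $L_p$ norm of a Rademacher sum in a normed space is at most a constant times the sum of its $L_1$ norm and the largest $L_p$ norm of its image under a norm-one functional. Since $\|B\|_{S,S}\le\delta_{2S}$, this theorem and (4) give
$$\big\|\,\|BDy\|_{[S]}\big\|_{L_p}\lesssim\mathbb E\|BDy\|_{[S]}+\delta_{2S}\sqrt{p/S}.$$
We bound the expectation by replacing $Dy$ with a sparse random vector.

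Let $t=27\Delta/\sqrt S$, $f(s)=(|s|-t)_+^2$, and $b=r^{-1/2}$. The function $f''$ is even and nondecreasing in $|s|$. For $c\in\mathbb R$ and $|u|\le b$, integrating it gives
$$f(c+u)+f(c-u)-2f(c)\le u^2f''(|c|+b),$$
$$f(c+2b)+f(c-2b)-2f(c)\ge\tfrac12b^2f''(|c|+b).$$
Let $\xi_j$ be the signs in $D$. If $|y_j|>b/2$, set $v_j=\xi_jy_j$. Otherwise set $v_j=2b\xi_j\eta_j$, where the $\eta_j$ are independent Bernoulli variables with means $2ry_j^2$. Replacing one coordinate at a time, the two inequalities show that
$$\mathbb Ef((BDy)_i)\le\mathbb Ef((Bv)_i)\quad\text{for every }i. \tag{9}$$

Put $L=\sum_j\eta_j$, so that $\mathbb Ee^L\le e^{4r}$. The vector $v$ has at most $4r+L$ nonzero entries, and $\|v\|_2^2\le1+4L/r$. Cutting it into blocks of size $S$ gives $\|Bv\|_{[S]}\le3\Delta(1+L/r)$.

If $L\le8r$, only the $S$ largest entries of $Bv$ can exceed $t$, so $\sum_if((Bv)_i)\le(27\Delta)^2$. The event $L>8r$ contributes at most
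$$9N\Delta^2\,\mathbb E\big[(1+L/r)^2;L>8r\big]\lesssim N\Delta^2e^{-6r}\mathbb Ee^L\le\Delta^2$$
to the expectation of this sum. Since $\|z\|_{[S]}\le t\sqrt S+(\sum_if(z_i))^{1/2}$, inequality (9) yields $\mathbb E\|BDy\|_{[S]}\lesssim\Delta$. This proves the upper bound.

For (a), take the ball of radius $2^{-1/2}$ in a coordinate subspace on which $\delta_{2S}$ is attained.

For (b), divide the coordinates into a first block of size $n$ and further blocks of size $n$ indexed by $\alpha\in\{\pm1\}^n$. Write $x=(x',x'')$, where $x'$ is the first block. Let $a=\delta/(2S)$, let $E$ send every basis vector of block $\alpha$ to $a\alpha$, and put $\Phi x=(x'+Ex'',x'')$. Then
$$\|\Phi x\|_2^2-\|x\|_2^2=2\langle x',Ex''\rangle+\|Ex''\|_2^2.$$
On $\Sigma_{2S}$ this is at most $aS+2a^2nS\le\delta$ in magnitude.

Let $T$ consist of the $4^n$ vectors for which $x'=\mathbf 1/(4\sqrt n)$ and $x''$ is supported on one block, with entries $\pm\sqrt S/(4n)$. These lie in the unit ball, and
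$$w(T)\le\tfrac14\Big(1+\sqrt{2(S/n)\log(2\cdot4^n)}\Big)\le\sqrt S.$$
Given $D$, choose the block $\alpha$ equal to the first $n$ signs of $D$, and choose the signs of $x''$ so that $Dx''\ge0$. The cross term then equals $\frac{\delta}{16}\sqrt{n/S}$. ∎

### C. Random Permutations

We prove Theorem III.2. From now on, $O=PD$ and $\|\cdot\|_*=\|\cdot\|_{(w)}$.

**Lemma IV.2.** *Inequality (4) holds for every $w\ge1$.*

*Proof:* Let $\|z\|_{(w)}\le1$. Write $z=z'+z''$, where $z'$ keeps the entries whose rank $k$ in magnitude satisfies $H(k)\le w^2$. At every other rank, $z_k^*\le\sqrt{\log(eN/k)}/w$. Since $n\ge N/3$,
$$\|z'\|_2\le1,\qquad \frac1n\sum_{j\le n}e^{(wz_j'')^2/2}\le\frac1n\sum_{k\le n}\sqrt{eN/k}\le6. \tag{10}$$
The entries of a uniformly permuted vector are negatively associated [19]. Thus the expectation of a product of nonnegative increasing functions of them is at most the product of the expectations. With $\pi$ denoting the permutation,
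$$\mathbb Ee^{\lambda\langle Oy,z''\rangle}\le\prod_j\mathbb E\cosh\big(\lambda|y_j|\,|z''_{\pi(j)}|\big)\le e^{C\lambda^2/w^2}.$$
Hence $\|\langle Oy,z\rangle\|_{L_p}\le1+C\sqrt p/w$. ∎

A union of $1/2$-nets over all supports of size $k$ needs at most $e^{3H(k)}$ points. Therefore
$$\big\|\,\|BOy\|_{[k]}\big\|_{L_q}\lesssim\sup_{u\in\Sigma_k}\|\langle Oy,B^Tu\rangle\|_{L_q}\qquad\text{for }q\ge H(k). \tag{11}$$
This controls the largest entries of $BOy$. The remaining entries are the main difficulty.

**Lemma IV.3.** *If $w\ge\log(eN)$, then (5) holds with $\Delta=\Theta_w(A)$.*

*Proof:* See Appendix A. ∎

Since $a_1=1$, we have $\delta_1\le\Theta_w(A)$, and Lemma IV.1 gives both upper bounds.

For the converse, take $T=(\mathcal A_w+\mathcal A_w)/6$. This set is invariant under signed permutations. It lies in $\mathcal T_w^0$, by (1) and because $\|u\|_1\le w$ on $\mathcal A_w$. Polarization gives $\mathcal D(\Phi,T)\ge\Theta_w(A)/18$. ∎

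### D. Gaussian Profiles

We prove Theorem III.3. Here $\delta_1=0$, so it remains to verify (5) with $\Delta=w/\sqrt m+w^2/m$.

A cross block has the form $B=\Phi_J^T\Phi_{J^c}$. Hence
$$\|B\|_{k,l}\le\min\{\delta_{k+l},(1+h_k)(1+h_l)\}\lesssim h_k+h_l+h_kh_l.$$
Put $Z_k=a_k\|BOy\|_{[k]}$, so that $\|BOy\|_{(w)}=\max_kZ_k$.

First suppose $h_k\le1$, and let $q=p+H(k)$. For $u\in\Sigma_k$, the last display gives $\|B^Tu\|_{(\sqrt q)}\lesssim\sqrt{q/m}$. Lemma IV.2 with parameter $\sqrt q$, together with (11), gives $\|Z_k\|_{L_{p+k}}\le\gamma$, where $\gamma=C\sqrt{p/m}$. Maximizing over these $k$,
$$\mathbb E\max_kZ_k^p\le(2\gamma)^p+\sum_k(2\gamma)^{-k}\mathbb EZ_k^{p+k}\le(3\gamma)^p.$$

If instead $h_k>1$, then $Z_k\le2(w/\sqrt m)\|Y\|_2$, where $Y=\Phi_{J^c}Oy$. The function $g\mapsto\|\Phi^Tg\|_{(\sqrt m)}$ is $2$-Lipschitz. By (1) and the unit columns, its Gaussian mean is at most $3\sqrt m$. For $q\ge m$, Lemma IV.2 with parameter $\sqrt m$ and Gaussian concentration give
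$$\sqrt q\,\big\|\,\|Y\|_2\big\|_{L_q}\lesssim\|\langle g,Y\rangle\|_{L_q}\lesssim\sqrt{q/m}\,(\sqrt m+\sqrt q).$$
So $\|Y\|_2$ has $L_p$ norm $\lesssim1+\sqrt{p/m}$ for every $p\ge1$. The two cases together prove (5).

For the converse, apply (3) to the invariant set $\Sigma_k$, which lies in $\mathcal T_w^0$ for $w=3\sqrt{H(k)}$. ∎

## V. Conclusions and Future Work

Above a logarithmic width threshold, the hardest sets for a matrix with randomized columns are, up to constants, sets that the randomization leaves unchanged. For signs these are coordinate balls, and for permutations they are built from sparse vectors at all scales. This identifies the factor $\log N$ in RIP-based embeddings as a cost of using signs alone, which a permutation removes.

Two questions remain. Below the thresholds, we have matching bounds for classes of matrices but no formula for each individual matrix. Also, a uniform permutation uses about $N\log N$ random bits, and it would be useful to know which smaller families achieve (3).

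## Appendix

### A. Proof of Lemma IV.3

By homogeneity, assume $\Theta_w(B)\le1$. Round each $\max\{|y_j|,n^{-1/2}\}$ up to a power of two. The new vector has norm at most $\sqrt8$. By the contraction principle and rescaling, we may therefore assume that $y$ is a positive unit vector with $\lesssim\log(eN)$ distinct entries.

*1) The largest entries.* If $w^2>N$, then $\|\cdot\|_{(w)}=\|\cdot\|_{[N]}$, and (11) and Lemma IV.2 suffice. Otherwise let $k$ be the least integer with $H(k)\ge w^2$, and put $R=\log(eN/k)$. Subadditivity gives $H(k)\le2w^2$, so $\Sigma_k\subset\sqrt2\mathcal A_w$. By (11) with $q=2p$ and Lemma IV.2, the $L_p$ norm of $\|BOy\|_{[k]}$ is $\lesssim\sqrt p/w$.

Let $r$ range over the integers in $[1,R/20]$, and define
$$G(z)=\max_r\frac{w}{\sqrt r}\,z^*_{\lceil Ne^{-r}\rceil},$$
with $G=0$ if the range is empty. For $j>k$, put $r=\lceil\log(eN/j)\rceil$. If $r\le R/20$, then $z_j^*\le G(z)\sqrt r/w$. Otherwise
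$$z_j^*\le\|z\|_{[k]}/\sqrt k\le\|z\|_{[k]}\sqrt{20r}/w.$$
Since $\sum_{j\le l}\log(eN/j)\le2H(l)$, we get $\|z\|_{(w)}\lesssim\|z\|_{[k]}+G(z)$. It therefore suffices to find an absolute constant $C_*$ with
$$\mathbb P\{G(BOy)>C_*\sqrt p/w\}\le e^{-p}\quad\text{for all }p\ge w^2. \tag{12}$$

We will use the following count. Suppose $\|z\|_{(w)}\le1$ and $1\le s\le R-1$. Then $l=\lceil Ne^{-s}\rceil$ is at least $k$, so $\|z\|_{[l]}^2\le2sl/w^2$. Hence the set $E=\{i:|z_i|>\sqrt{2s}/w\}$ satisfies
$$|E|<Ne^{-s},\qquad\sum_{i\in E}z_i^2\le4sNe^{-s}/w^2. \tag{13}$$

*2) A deterministic bound for most rows.* Fix $r$, and define
$$\lambda=\frac{w\sqrt r}{20},\qquad\varphi(t)=\min\{t^2,|t|\},\qquad Q_i(x)=\sum_j\varphi(\lambda B_{ij}x_j).$$
We claim that whenever $\|x\|_2\le1$,
$$\#\{i:Q_i(x)>10r\}\le Ne^{-r}/4. \tag{14}$$

Call $B_{ij}$ large if $|B_{ij}|>\sqrt{30r}/w$, and small otherwise. Each column of $B$ has $\|\cdot\|_{(w)}$ norm at most one. By (13) with $s=15r$, the large entries contribute at most $r^2Ne^{-15r}$ to $\sum_iQ_i(x)$. So they contribute more than $r$ in at most $Ne^{-r}/8$ rows.

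For the small entries, let $p_j=\min\{1,rx_j^2\}$ and $v_j=\max\{|x_j|,r^{-1/2}\}$, so that $\sqrt{p_j}\,v_j=|x_j|$. Form a random set $\Lambda$ by including each $j$ independently with probability $p_j$. Let $b_{ij}=\lambda|B_{ij}|v_j$ for small entries and $b_{ij}=0$ for large ones, so that $b_{ij}\le r$. Put $Y_i=\sum_{j\in\Lambda}b_{ij}$.

Chernoff's bound gives $|\Lambda|\le10r$ with probability at least $1-e^{-8r}$. In that case $H(|\Lambda|)\le\log^2(eN)\le w^2$, so each of the at most $2^{10r}$ signings of $v_\Lambda$ lies in $\sqrt{11}\mathcal A_w$. Apply (13) with $s=15r$ to their images under $B$. Outside at most $Ne^{-8r}$ rows, we obtain $Y_i\le\lambda\sqrt{330r}/w\le r$.

It follows that $\sum_i\mathbb P\{Y_i>r\}\le2Ne^{-8r}$. Hence all but $2Ne^{-4r}\le Ne^{-r}/8$ rows satisfy $\mathbb P\{Y_i>r\}\le e^{-4r}$.

Consider such a row, and stop the sum $Y_i$ when it first exceeds $r$. The stopped sum is at most $2r$, so
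$$\mathbb P\{Y_i>2r+t\}\le e^{-4r}\,\mathbb P\{Y_i>t\}\qquad(t\ge0).$$
Iterating gives $\mathbb Ee^{Y_i}\le\sum_{l\ge0}e^{2r(l+1)-4rl}\le e^{3r}$. On the other hand,
$$\mathbb Ee^{Y_i}=\prod_j\big(1+p_j(e^{b_{ij}}-1)\big)\ge\prod_j\cosh(\sqrt{p_j}\,b_{ij}).$$
Since $\log\cosh t\ge\varphi(t)/3$, the small entries contribute at most $9r$ to $Q_i(x)$. This proves (14).

*3) Conditioning on failure.* Suppose that (12) fails for some $p$, and let $\nu$ be the law of $Oy$ conditioned on the event in (12). Let $\mu$ be the product law whose coordinates are uniformly chosen entries of $y$ with random signs. Each coordinate is symmetric with variance $1/n$.

The law of $Oy$ is $\mu$ conditioned on the magnitudes being a rearrangement of $y$. If $y$ has $L$ distinct entries, this event has probability at least $(n+1)^{-L}\ge e^{-Cw^2}$, by the method of types [20, Ch. 11]. Thus $\mathrm{KL}(\nu\|\mu)\lesssim p$.

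Let $X\sim\nu$. Given $X_1,\dots,X_{j-1}$, let $d_j$ be the conditional mean of $X_j$ and $\sigma_j^2$ its conditional second moment. Let $\kappa_j$ be the relative entropy of its conditional law with respect to the marginal of $\mu$, and put $\kappa=\sum_j\kappa_j$. Since $\|X\|_2=1$, we have $\mathbb E\|\sigma\|_2^2=1$. The chain rule gives $\mathbb E\kappa\lesssim p$. So with probability at least $1/2$,
$$\|\sigma\|_2\le2\quad\text{and}\quad\kappa\lesssim p. \tag{15}$$

*4) The drift.* For real $s,t$, symmetry and the bound $\cosh u-1\le u^2e^{|u|}/2$ give
$$\mathbb E_\mu e^{stX_j-t^2X_j^2}\le1+\frac{s^2t^2}{2n}e^{s^2/4}\le1+\frac{t^2}{n}e^{s^2/2}.$$
The variational inequality for relative entropy then yields
$$st\,d_j\le\kappa_j+t^2\sigma_j^2+t^2e^{s^2/2}/n.$$
Let $\|z\|_{(w)}\le1$, and split $z$ as in (10). Take $s=wz_j''$, sum over $j$, and optimize in $t$. Using $\|d\|_2\le\|\sigma\|_2$ for the part $z'$, we obtain
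$$|\langle d,z\rangle|\le\|\sigma\|_2+\frac2w\sqrt{\kappa(\|\sigma\|_2^2+6)}.$$
This holds for all such $z$ simultaneously, and in particular for $z=B^Tu$ with $u\in\mathcal A_w$. On the event (15), therefore, $\|Bd\|_{(w)}\lesssim\sqrt p/w$.

*5) The martingale.* Let $Z=B(X-d)$. We have $e^{t-\varphi(t)}\le1+t+\varphi(t)$ for all real $t$, and $s\mapsto\varphi(\sqrt s)$ is concave. Hence, for every real $c$,
$$\mathbb E\big[e^{c(X_j-d_j)-\varphi(cX_j)-\varphi(c\sigma_j)}\,\big|\,X_1,\dots,X_{j-1}\big]\le1.$$
Iterating with $c=\pm\lambda B_{ij}$ gives $\mathbb E\exp(\lambda|Z_i|-Q_i(X)-Q_i(\sigma))\le2$. By Markov's inequality, with probability at least $1-\sum_r8e^{-9r}>3/4$, for every $r$ all but $Ne^{-r}/4$ rows satisfy
$$\lambda|Z_i|\le Q_i(X)+Q_i(\sigma)+10r.$$

Fix an outcome on which this and (15) both hold. Apply (14) to $X$ and to $\sigma/2$, noting that $Q_i(\sigma)\le4Q_i(\sigma/2)$. Apply (13) with $s=3r$ to a multiple of $Bd$. For each $r$, fewer than $Ne^{-r}$ rows are excluded in total, and every other row satisfies
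$$|(BX)_i|\le\frac{60r}{\lambda}+\frac{\sqrt{6r}}{w}\|Bd\|_{(w)}\lesssim\frac{\sqrt r}{w}\cdot\frac{\sqrt p}{w}.$$
So $G(BX)\le C\sqrt p/w$ with positive $\nu$-probability, where $C$ does not depend on $C_*$. For $C_*\ge C$ this contradicts the definition of $\nu$, and (12) follows. ∎

### B. The Profile of a Subsampled Fourier Matrix

We show that the matrix in Corollary III.2 has a Gaussian profile with $m\gtrsim M/\log^3M$ rows, with probability at least $1-CN^{-1/2}$.

We use [21, Thm. 1.1]: if $\delta$ is below an absolute constant and $M\ge C\delta^{-2}k\log(eN)\log^2(k/\delta)$, then $\delta_k\lesssim\delta$ with probability at least $1-2e^{-\delta^2M/k}$.

Put $\eta_k^2=k\log(eN)\log^2M/M$, and take $\delta$ to be a large constant times $\eta_k$. With probability at least $1-1/N$, we get $\delta_k\lesssim\eta_k$ for all $k$ with $\eta_k\le c$. For larger $k$, cut supports into blocks of the largest such size, or into single unit columns if there is none. This gives $\delta_k\lesssim\eta_k+\eta_k^2$ for all $k$, which is the required bound whenever
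$$\ell:=\log(eN/k)\ge\frac{\log(eN)}{40\log(2M)}.$$

Every remaining $k$ is at least $M$, so it suffices to show that $\|\Phi u\|_2^2\lesssim H(k)/M$ on $\Sigma_k$. Let $\chi_1,\dots,\chi_M$ be the sampled characters, and put $L_0=\log(eN)/(10\log(2M))$. A nonempty product of characters $\chi_i^{\pm1}$ with distinct indices is trivial with probability $1/N$. So, except with probability $2(2M)^{L_0}/N\lesssim N^{-1/2}$, no such product of length at most $L_0$ is trivial.

Fix a unit vector $\theta\in\mathbb C^M$, and let $z_j=\operatorname{Re}\sum_i\theta_i\chi_i(j)$. Choose $j$ uniformly. Then, for the indices with $\theta_i\ne0$, choose conditionally independent signs $s_i$ with means $\operatorname{Re}(\theta_i\chi_i(j))/|\theta_i|$. Every nonempty product of at most $L_0$ distinct signs has mean zero, because its conditional mean expands into nontrivial characters.

Let $L=2\lceil\ell\rceil$, which is at most $L_0$. The inequalities of Jensen and Khintchine give
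$$\frac1N\sum_j|z_j|^L\le\mathbb E\Big(\sum_i|\theta_i|s_i\Big)^L\le L^{L/2}.$$
By Hölder's inequality, $\|z\|_{[k]}^2\le k(N/k)^{2/L}L\lesssim H(k)$. Taking the supremum over $\theta$ completes the proof. ∎
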